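# A Short Proof of the Distributional Regret Bounds for EQO+

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Oh (2026) bound every quantile of the regret of EQO+, a value-iteration algorithm with bonus $\min\{c_{1,k}/N,\,c_{2,k}/\sqrt N\}$. We give a short, self-contained proof of their gap-independent and gap-dependent theorems for episodic reinforcement learning. It covers arbitrary non-decreasing parameter sequences, with the same warm-up time and with equal or smaller constants. The main step is to exponentiate the error of the value estimate. This yields a telescoping one-step inequality for the suboptimality gap, from which both theorems follow without any variance recursion. We also derive their $\mathcal O(\sqrt{AT}\log(1/\delta))$ bandit bound from two applications of Ville's inequality.

**Keywords:** distributional regret, quasi-optimism, exponential potential

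## 1. Introduction

The regret of a learning algorithm is random, and its mean says little about how bad an unlucky run can be. A bound at one confidence level is also incomplete when the algorithm has been tuned to that level. A stronger guarantee controls all quantiles of the regret of a single algorithm.

Lee and Oh (2026) obtain such guarantees for multi-armed bandits (MAB) and tabular reinforcement learning (RL). Their general result is a pair of RL bounds for arbitrary bonus parameters. A separate, sharper bandit bound settles a conjecture of Lattimore and Szepesvári (2020, Section 17.1). Most of the work lies in the RL proof, which avoids polynomial factors of the horizon through several variance recursions. We show that these recursions are unnecessary.

**Main Contribution.** We reprove all three results. The only concentration tools we quote are Ville's inequality and Hoeffding's lemma.

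- We bound each suboptimality gap by a noise term, a bonus term, and the drift of a bounded exponential potential (Lemma 5).
- We stop each episode, in the analysis, once its bonuses exceed $3V_{\max}$. One Chernoff bound then converts expected bonuses into observed ones. The same two lemmas (Lemmas 6 and 7) give both RL theorems.
- We prove quasi-optimism using a logarithmic comparison function whose exponential moment is known exactly (Lemmas 2 and 4).
- For bandits, one supermartingale replaces a union bound over subsets of the rounds.

### 1.1 Related Works

**Inverse-count bonuses.** Simchi-Levi, Zheng and Zhu (2023) use bonuses of this shape to control regret tails in bandits. Lee and Oh (2025) introduce quasi-optimism for RL, and Oh and Lee (2026) extend it to linear bandits. Zamir et al. (2026) remove the logarithms from the leading term of the expected RL regret, using a different algorithm. We know of no proof of the theorems below other than the original.

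**Comparison with Lee and Oh (2026).** We keep several of their ideas: quasi-optimism through a deterministic comparison function, the auxiliary sequence $\lambda_i$, charging underestimation at the first suboptimal action, and the last-pull decomposition for bandits. None of their lemmas is assumed. The table lists what changes in the RL proof.

| Step | Lee and Oh (2026) | This paper |
|---|---|---|
| Underestimation | Quadratic comparison function, Freedman's inequality, two variance lemmas | An exact exponential moment |
| Overestimation | Imported Bernstein bound, self-bounding variance inequality, induction on a clipped recursion | One telescoping inequality |
| Summing bonuses | Two Freedman bounds, a variance recursion, comparison with a stopped recursion | One Chernoff bound |
| Gap dependence | Two further clipped recursions, one history-dependent | Two terms absorbed into the left side |

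**Origins of the techniques.** Clipping bonuses at the gaps is due to Simchowitz and Jamieson (2019). Effective gaps and the first suboptimal step come from Dann et al. (2021). Counting the episodes in which a visit count doubles is standard (Jaksch et al., 2010; Zhang et al., 2021). Our transition bound is the dual form of a Kullback–Leibler confidence region, proved by peeling as in Garivier and Cappé (2011). The logarithmic comparison function adapts the idea of Khasminskii's (1959) lemma. Exponentiated values appear, for a different purpose, in risk-sensitive RL (Fei et al., 2021). The Chernoff bound for conditional means and the Gaussian integral in Appendix B are classical.

## 2. Preliminaries

### 2.1 Markov Decision Process

An MDP has $S$ states, $A$ actions, horizon $H$, transition kernel $P$, and mean reward $r$. In episode $k$, the environment picks $s_1^k$, possibly adaptively, and the agent follows a deterministic policy $\pi^k$. Given the history $\mathcal F_h^k$ through $(s_h^k,a_h^k)$, the reward $R_h^k$ has mean $r(s_h^k,a_h^k)$ and the next state has law $P(\cdot\mid s_h^k,a_h^k)$.

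We write $V_h^\pi$, $V_h^*$, $Q_h^*$ for the usual value functions, which vanish at $h=H+1$, and fix an optimal policy $\pi^*$. The regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\Delta_k,\qquad \Delta_k=V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k).$$

### 2.2 Multi-Armed Bandits

In round $t$ the agent pulls $a_t$ and observes $r(a_t)+\xi_t$. Fix a best arm $a^*$ and put $\mathrm{gap}(a)=r(a^*)-r(a)$. Then $\mathrm{Reg}(T)=\sum_{t\le T}\mathrm{gap}(a_t)$.

### 2.3 Definitions and Notations

We use $\wedge$ and $\vee$ for minimum and maximum, $x_+=x\vee0$, and $\log_+x=(\log x)_+$. Let $Pf(s,a)=\sum_{s'}P(s'\mid s,a)f(s')$. The argument $(s,a)$ is dropped when it is clear. The symbols $\mathbb E_k$ and $\mathbb P_k$ condition on the history through the choice of $s_1^k$ and $\pi^k$.

Let $\mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a)$ and $\mathrm{gap}(s,a)=\min_h\mathrm{gap}_h(s,a)$. The least positive value of $\mathrm{gap}_h(s,a)$ is $\mathrm{gap}_{\min}$. For a trajectory of $\pi$ started at $s_j=s$ and a stopping time $j\le\tau\le H+1$, the Bellman equations give
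$$
(V_j^*-V_j^\pi)(s)=\mathbb E_\pi\Big[\sum_{h=j}^{\tau-1}\mathrm{gap}_h(s_h,a_h)+(V_\tau^*-V_\tau^\pi)(s_\tau)\Big].\tag{1}
$$

## 3. Distributional Regret

For $\delta\in(0,1]$, define
$$\mathrm{Reg}(K,\delta)=\inf\{x:\mathbb P(\mathrm{Reg}(K)>x)\le\delta\}.$$
The algorithm does not receive $\delta$. We may therefore fix an arbitrary $\delta$ for the analysis and prove a bound that holds with probability at least $1-\delta$.

## 4. Assumptions

A variable $X$ is conditionally $(\sigma,\alpha)$-sub-exponential if its conditional moment generating function is at most $e^{\lambda^2\sigma^2/2}$ for $|\lambda|\le1/\alpha$. When $\alpha=0$, it is called $\sigma^2$-sub-Gaussian. The RL results use the two assumptions of Lee and Oh.

**Assumption 1.** There is a known $V_{\max}>0$ with $0\le V_h^\pi(s)\le V_{\max}$ for all $\pi,h,s$.

In particular, $r\ge0$ and $0\le Q_h^*\le V_{\max}$.

**Assumption 2.** There are numbers $\sigma_h(s,a)\ge0$ and $V_\alpha\ge0$ with the following property. At every visit to $(s,a)$, with reward $R$ and next state $s'$, and for every $h\in[H]$, the variable $R+V_{h+1}^*(s')-Q_h^*(s,a)$ is $(\sigma_h(s,a),V_\alpha)$-sub-exponential given the history.

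Lee and Oh display this condition for visits at step $h$. Their concentration argument applies it to every visit, because the algorithm pools data across steps. We have stated it in the form in which it is used.

Put $w_h=\sigma_h^2/2$ and $W_h^\pi(s)=\mathbb E_\pi[\sum_{j=h}^Hw_j(s_j,a_j)\mid s_h=s]$, and define
$$
W^*=\max_{\pi,h,s}W_h^\pi(s),\qquad D=\max_{\pi,h,s,s'}\big(W_h^\pi(s)-W_h^\pi(s')\big),
$$
$$
\sigma_{\max}=\max_{h,s,a}2\sigma_h(s,a)\vee\sqrt{2V_\alpha V_{\max}}.
$$
Our $D$ is their $\mathbb W^*_{\mathrm{diff}}$.

## 5. Algorithm: EQO+

Before episode $k$, let $N^k(s,a)$ be the number of visits to $(s,a)$, and let $\hat r^k$ and $\hat P^k$ be the empirical reward and kernel. Starting from $V_{H+1}^k=0$, EQO+ computes
$$
b^k=\frac{c_{1,k}}{N^k}\wedge\frac{c_{2,k}}{\sqrt{N^k}},\qquad
Q_h^k=\Big(\big(\hat r^k+\hat P^kV_{h+1}^k\big)_++b^k\Big)\wedge V_{\max},\qquad
V_h^k(s)=\max_aQ_h^k(s,a).
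$$
At unvisited pairs, $Q_h^k=V_{\max}$. The policy $\pi^k$ is greedy for $Q^k$.

The bandit version pulls each arm once and afterwards maximizes $\hat r^t(a)+b^t(a)$.

## 6. Main Results

### 6.1 Distributional Regret Bound for Multi-Armed Bandits

**Theorem 1.** Suppose the noise is conditionally $\sigma^2$-sub-Gaussian with $\sigma>0$. Take $c_{1,t}=c>0$ and $c_{2,t}=\infty$, and let $\Lambda=\log(4/\delta)$. Then
$$
\mathrm{Reg}(T,\delta)\le\frac{\sigma^2T\Lambda}{2c}+c(A-1)+\sigma\sqrt{AT\Lambda}+\sum_a\mathrm{gap}(a).
$$

**Discussion of Theorem 1.** This is the formal statement in Appendix C of Lee and Oh, whose proof ends with an extra factor of 2 on the square root. By AM–GM, the first three terms sum to at most $\sigma^2T\Lambda/c+\frac32cA$, which is the form in their main text. Taking $c=\sigma\sqrt{T/A}$ gives the conjectured rate. Integrating over $\delta$ then gives $\mathbb E\,\mathrm{Reg}(T)\le4\sigma\sqrt{AT}+\sum_a\mathrm{gap}(a)$.

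### 6.2 Distributional Regret Bounds for Reinforcement Learning

Let $(c_{1,k})$ and $(c_{2,k})$ be positive and non-decreasing. Define
$$
\delta_0=\frac{\delta}{32HSA},\qquad \ell_1(i)=\log\frac{i^2}{\delta_0},\qquad L(n)=\log\frac{(2+\log n)^2}{\delta_0},\qquad \ell_2(k)=L(kH),
$$
and put $c_0=(2\sqrt{13D}\vee2V_\alpha)\,\ell_1(1)$.

A *schedule* consists of deterministic numbers $\lambda_i\in(0,1/V_\alpha]$ and indices $\iota_k\in\mathbb N$ such that
$$
\frac{\ell_1(\iota_k)}{\lambda_{\iota_k}}+13\lambda_{\iota_k}D\,\ell_1(1)\le c_{1,k}\le\frac{4\ell_1(\iota_k)}{\lambda_{\iota_k}}\qquad\text{whenever }c_{1,k}\ge c_0.\tag{2}
$$
This is the defining property of the auxiliary sequences of Lee and Oh. The theorems hold for every schedule, and Lemma 1 constructs one with $\iota_k\le k\wedge(1+\log_2(c_{1,k}/c_{1,1}))$. We allow $c_{2,k}=\infty$. The value $c_{1,k}=\infty$ is covered by taking $\lambda_{\iota_k}=0$ and $1/0=\infty$.

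With $\sup\emptyset=0$, define the warm-up time and the per-episode error by
$$
\kappa=\sup\Big\{k:\ c_{1,k}<c_0\ \text{ or }\ c_{2,k}<\Big(\sigma_{\max}+\frac{6D\ell_1(\iota_k)}{c_{1,k}}\Big)\sqrt{\ell_2(k)}\Big\},\qquad
\rho_k=\frac{18W^*\ell_1(\iota_k)}{c_{1,k}}.
$$
Finally, let $\Gamma_K=V_{\max}S^2A\,\ell_2(K)\log(2KH)$.

**Theorem 2 (Gap-independent bound).** Under Assumptions 1 and 2, for all $K$ and $\delta$,
$$
\mathrm{Reg}(K,\delta)\le V_{\max}(\kappa\wedge K)+\sum_{k=\kappa+1}^K\rho_k+\big(16c_{1,K}SA\log KH\big)\wedge\big(16\sqrt2\,c_{2,K}\sqrt{HSAK}\big)+68\,\Gamma_K.
$$

Let $B$ be the first step of a trajectory at which $\mathrm{gap}_h(s_h,a_h)>0$, with $B=H+1$ if there is none. Fix a positive function $g(s,a)$, called an *effective gap*, and a number $v>0$ such that, for every policy and every possible initial state,
$$
\mathbb E_\pi\sum_{h=B}^Hg(s_h,a_h)\le(V_1^*-V_1^\pi)(s_1),\qquad \mathrm{gap}_B(s_B,a_B)\ge v\ \text{ a.s. on }\{B\le H\}.\tag{3}
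$$
One valid choice is $g=\frac12(\mathrm{gap}\vee\frac{\mathrm{gap}_{\min}}H)$ and $v=\mathrm{gap}_{\min}$. Indeed, $\sum_{h\ge B}g\le\sum_h\mathrm{gap}_h$ then holds on every trajectory, and (1) applies. Let $\kappa_{\mathrm{gap}}=\sup\{k:\rho_k>v/2\}$.

**Theorem 3 (Gap-dependent bound).** Under Assumptions 1 and 2, for all $K$ and $\delta$,
$$
\begin{aligned}
\mathrm{Reg}(K,\delta)\le{}&V_{\max}(\kappa\wedge K)+4\sum_{k=\kappa+1}^{\kappa_{\mathrm{gap}}\wedge K}\rho_k+272\,\Gamma_K\\
&+\sum_{s,a}\Big(\frac{1536\,c_{2,K}^2}{g(s,a)}\Big)\wedge\Big(64c_{1,K}\log_+\frac{32c_{1,K}}{g(s,a)}\Big).
\end{aligned}
$$

**Discussion of Theorems 2 and 3.** These are the formal statements in Appendix D of Lee and Oh, with $68,\ 4,\ 272,\ 1536$ in place of their $72,\ 8,\ 288,\ 2048$.

They write $\log$ where we write $\log_+$. If $g\le V_{\max}$, as for the choice above, the difference is at most $2g/e\le V_{\max}$ per pair, since $x\log x\ge-1/e$. The spare $16\Gamma_K$ covers this, so their literal bound follows. For unrestricted $g$ the positive part is necessary, because $g$ can be arbitrarily large at an unreachable pair.

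## 7. Proof Sketch

Complete proofs are in the appendices. Here we explain why the variance recursions disappear.

Let $d_h=V_h^k-V_h^*$. Along the greedy policy, the Bellman update roughly gives
$$\mathrm{gap}_h\le\lambda w_h+2b^k+\hat P^kd_{h+1}-d_h.$$
The last two terms would telescope if $\hat P^k$ were $P$. Making that replacement with Bernstein's inequality costs the variance of $d_{h+1}$, which must then be summed over the episode.

We instead use $\hat P^kx\le P(e^x-1)+4S\ell_2(k)/N^k$, which holds for all functions $x$ at once. Take $x=(d_{h+1}-d_h(s))/(2V_{\max})$. Then $P(e^x-1)$ is exactly the relative drift of $e^{d_h/(2V_{\max})}$. By quasi-optimism, this potential varies by a factor of at most two. Multiplying through by it therefore produces a telescoping sum at the cost of a constant.

A telescoping inequality can be stopped at any stopping time. We stop when the bonuses exceed $3V_{\max}$, since by then they pay for the rest of the episode. The regret of an episode is thus controlled by the mean of one bounded variable, and these means are easy to sum.

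## 8. Conclusion

Both general bounds for EQO+ follow from one drift inequality and one truncation. These steps use only a lower bound on the value error and a one-step confidence bound, so they may also shorten the analysis of other model-based algorithms.

## References

- C. Dann, T. V. Marinov, M. Mohri, J. Zimmert. Beyond value-function gaps: Improved instance-dependent regret bounds for episodic reinforcement learning. NeurIPS, 2021.
- Y. Fei, Z. Yang, Y. Chen, Z. Wang. Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. NeurIPS, 2021.
- A. Garivier, O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. COLT, 2011.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.
- R. Z. Khasminskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. Theory Probab. Appl., 1959.
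- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.
- H. Lee, M. Oh. Unified framework of distributional regret in multi-armed bandits and reinforcement learning. COLT, PMLR 336:4520–4584, 2026.
- M. Oh, H. Lee. Linear contextual bandits with quasi-optimism. arXiv:2612.09742, 2026.
- D. Simchi-Levi, Z. Zheng, F. Zhu. Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. Preprint, 2023.
- M. Simchowitz, K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. NeurIPS, 2019.
- J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
- G. Zamir, V. Boone, M. Zurek, Y. Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.
- Z. Zhang, X. Ji, S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.

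## Appendix A. Standard Facts and the Auxiliary Sequence

**Ville's inequality (1939).** If $(Z_t)$ is adapted to $(\mathcal G_t)$ and $\mathbb E[e^{Z_t}\mid\mathcal G_{t-1}]\le1$, then with probability at least $1-e^{-y}$, all partial sums of $(Z_t)$ are at most $y$.

We apply it to the visits to a fixed pair or arm by setting $Z_t=0$ at all other times.

**Hoeffding's lemma (1963).** A centered variable supported in an interval of length $l$ is $(l/2,0)$-sub-exponential.

**Lemma 1.** There is a schedule with $\iota_k\le k\wedge(1+\log_2(c_{1,k}/c_{1,1}))$.

*Proof.* Divide the episodes with $c_{1,k}\ge c_0$ into consecutive blocks. Let $C_i$ be the first value of $c_{1,k}$ in block $i$, and open the next block when $c_{1,k}>2C_i$. Let $\iota_k$ be the block number, or 1 before the first block, and put $\lambda_i=2\ell_1(i)/C_i$.

We have $C_i\ge2^{i-1}C_1$, which gives the bound on $\iota_k$. Since also $\ell_1(i)\le2^{i-1}\ell_1(1)$ and $C_1\ge c_0$, we get $\lambda_i\le1/(\sqrt{13D}\vee V_\alpha)$. In block $i$, the left side of (2) is therefore at most $2\ell_1(i)/\lambda_i=C_i$, while the right side equals $2C_i$. ∎

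## Appendix B. Proof of the Bandit Theorem

We may assume $T>A\ge2$, since otherwise the regret is at most $\sum_a\mathrm{gap}(a)$.

**The best arm.** Apply Ville's inequality to $-\lambda\xi_t-\lambda^2\sigma^2/2$ along the pulls of $a^*$, with $\lambda=\Lambda/c$ and $y=\Lambda$. With probability at least $1-\delta/4$, the index of $a^*$ never falls below $r(a^*)-\sigma^2\Lambda/(2c)$.

For $a\ne a^*$, let $t_a\le T$ be its last pull and $n_a$ the number of its earlier pulls. Comparing indices at time $t_a$ gives
$$
n_a\,\mathrm{gap}(a)\le\frac{n_a\sigma^2\Lambda}{2c}+c+\sum_{t<t_a:\ a_t=a}\xi_t,
$$
which also holds when $n_a=0$. Let $I=\{t<\max_{a\ne a^*}t_a:\ a_t\ne a^*\}$, and let $J$ be the set of times $t_a$ that lie in $I$. Then $|J|=A-2$. Also $|I|\le T-2$, because $I$ omits round $T$ and the first pull of $a^*$. Summing over arms,
$$
\mathrm{Reg}(T)\le\sum_a\mathrm{gap}(a)+\frac{\sigma^2T\Lambda}{2c}+c(A-1)+\sum_{t\in I\setminus J}\xi_t.\tag{4}
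$$

**The other arms.** For $x>0$, let $q(\xi)=x\xi+\xi^2/(\sigma^2T)$, so that $q(\xi)\ge x\xi$ and $q(\xi)\ge-\sigma^2x^2T/4$. Let $\zeta$ be an independent standard Gaussian. Conditionally on the past and on $a_t$,
$$
\begin{aligned}
\mathbb E\,e^{q(\xi_t)}&=\mathbb E\,e^{(x+\zeta\sqrt{2/(\sigma^2T)})\xi_t}\le\mathbb E\,e^{(\sigma x+\zeta\sqrt{2/T})^2/2}\\
&=\sqrt{\frac T{T-2}}\exp\Big(\frac{\sigma^2x^2T}{2(T-2)}\Big)\le\exp\Big(\frac{1+\sigma^2x^2T/2}{T-2}\Big).
\end{aligned}
$$
The set $I$ is an initial segment of the pulls of arms other than $a^*$. So Ville's inequality gives, with probability at least $1-3\delta/4$,
$$
\sum_{t\in I}q(\xi_t)\le1+\frac{\sigma^2x^2T}2+\log\frac4{3\delta}\le\Lambda+\frac{\sigma^2x^2T}2.
$$
Removing the $A-2$ terms in $J$ yields $x\sum_{I\setminus J}\xi_t\le\Lambda+A\sigma^2x^2T/4$. For $x=2\sqrt{\Lambda/(A\sigma^2T)}$, the last sum in (4) is thus at most $\sigma\sqrt{AT\Lambda}$. This proves Theorem 1. ∎

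## Appendix C. Proof of the RL Theorems

### C.1 High-probability Events

We first define the comparison function. Let $m_h=\min_sW_h^{\pi^*}(s)$ and $u_h=W_h^{\pi^*}-m_h\in[0,D]$. Put
$$
f(u)=3D\log\Big(1+\frac u{2D}\Big),\qquad F_h(s)=\tfrac32m_h+f(u_h(s)),\qquad G_h(s,a)=\tfrac32m_{h+1}+f\big(Pu_{h+1}(s,a)\big),
$$
with $f=0$ if $D=0$. On $[0,D]$, the function $f$ is concave with slope in $[1,\frac32]$. Hence $0\le F_h\le\frac32W^*$, the range of $F_h$ has length at most $\frac32D$, and $PF_{h+1}\le G_h$. For $D>0$, the function $e^{f/(3D)}$ is affine, so
$$
P\,e^{F_{h+1}/(3D)}=e^{G_h/(3D)}.\tag{5}
$$

**Lemma 2.** If $a=\pi_h^*(s)$, then $w_h(s,a)+G_h(s,a)\le F_h(s)$.

*Proof.* Let $x=m_h-m_{h+1}$ and $y=u_h(s)-Pu_{h+1}(s,a)$. The Bellman equation for $W^{\pi^*}$ gives $x\ge0$ and $x+y=w_h(s,a)\ge0$. By the slope bounds,
$$F_h(s)-G_h(s,a)\ge\tfrac32x+\min\{y,\tfrac32y\}\ge x+y.\qquad∎$$

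Write $\xi_h^k=\hat r^k+\hat P^kV_{h+1}^*-Q_h^*$.

**Lemma 3.** There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which the following holds. For all $k>\kappa$, all $h$, and all pairs with $N=N^k(s,a)\ge1$, writing $\lambda=\lambda_{\iota_k}$,
$$
\big(|\xi_h^k|\wedge V_{\max}\big)+\lambda\big(\hat P^kF_{h+1}-G_h\big)_+\le\lambda w_h+b^k,\tag{6}
$$
$$
\hat P^kx\le P(e^x-1)+\frac{4S\ell_2(k)}N\qquad\text{for every real function $x$ on the states.}\tag{7}
$$

*Proof.* Fix $(h,s,a)$, and note that $L(N)\le\ell_2(k)$. Lemmas 8 and 9, used below, are proved in Appendix D.

Let $X$ be the variable in Assumption 2. Apply Ville's inequality to $\pm\lambda_iX-\lambda_i^2w_h$ with $y=\ell_1(i)$, for every $i$. Also apply Lemma 8 to $\pm X$, and use $z\wedge V_{\max}\le\sqrt{zV_{\max}}$ on its second branch. Outside probability $2\delta_0\sum_ii^{-2}+2\delta_0\le6\delta_0$,
$$
|\xi_h^k|\wedge V_{\max}\le\lambda w_h+\min\Big\{\frac{\ell_1(\iota_k)}{\lambda N},\ \sigma_{\max}\sqrt{\frac{\ell_2(k)}N}\Big\}.
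$$

By (5), Ville's inequality applies to $(F_{h+1}(s')-G_h)/(3D)$. By Hoeffding's lemma, Lemma 8 applies to $F_{h+1}(s')-PF_{h+1}$ with parameters $(3D/4,0)$. Outside probability $2\delta_0$,
$$
\hat P^kF_{h+1}-G_h\le\min\Big\{\frac{3D\ell_1(1)}N,\ \frac{3D}2\sqrt{\frac{\ell_2(k)}N}\Big\}.
$$
This bound is trivial if $D=0$.

Add $\lambda$ times the second minimum to the first. The $1/N$ branches sum to at most $c_{1,k}/N$ by (2). The square-root branches sum to at most $c_{2,k}/\sqrt N$, because $\lambda\le4\ell_1(\iota_k)/c_{1,k}$ and $k>\kappa$. This proves (6).

For (7), apply Lemma 9 to each $(s,a,s')$ and sum over $s'$. The total failure probability is at most $8HSA\delta_0+2SA\delta_0\le\delta/2$. ∎

### C.2 General Properties of EQO+

In Lemmas 4–6, assume $\mathcal E$ and fix $k>\kappa$. Write $\lambda=\lambda_{\iota_k}$, $\rho=\rho_k$, and $d_h=V_h^k-V_h^*$. By (2), $\lambda W^*\le2\rho/9$. At visited pairs, the update reads
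$$
Q_h^k=\Big(\big(Q_h^*+\xi_h^k+\hat P^kd_{h+1}\big)_++b^k\Big)\wedge V_{\max}.\tag{8}
$$

**Lemma 4 (Quasi-optimism).** For every $h$, we have $d_h\ge-\lambda F_h\ge-\rho/3$.

*Proof.* The second inequality follows from $F_h\le\frac32W^*$. We prove the first by backward induction from $d_{H+1}=F_{H+1}=0$. Let $a=\pi_h^*(s)$. If $Q_h^k(s,a)=V_{\max}$, then $d_h(s)\ge0$. Otherwise,
$$
\begin{aligned}
V_h^k(s)&\ge\big(Q_h^*-|\xi_h^k|-\lambda\hat P^kF_{h+1}\big)_++b^k\\
&\ge Q_h^*-\big(|\xi_h^k|\wedge V_{\max}\big)-\lambda\hat P^kF_{h+1}+b^k\\
&\ge Q_h^*-\lambda(w_h+G_h)\ \ge\ V_h^*(s)-\lambda F_h(s).
\end{aligned}
$$
The first line uses (8) and the induction hypothesis. The second uses $Q_h^*\le V_{\max}$ and $F_{h+1}\ge0$. The third uses (6) and Lemma 2. ∎

For every episode $k$, define
$$\beta^k=2b^k+\frac{8V_{\max}S\ell_2(k)}{N^k},$$
with $\beta^k=\infty$ at unvisited pairs.

**Lemma 5 (Exponential potential).** Suppose $\rho\le V_{\max}$, and let
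$$\Psi_h=2V_{\max}\exp\Big(\frac{d_h+\rho/3}{2V_{\max}}\Big).$$
Then $2V_{\max}\le\Psi_h\le4V_{\max}$ and $\Psi_{H+1}\le2V_{\max}+\rho/2$. Moreover, for $a=\pi_h^k(s)$,
$$
\mathrm{gap}_h(s,a)\le2\lambda w_h(s,a)+2\beta^k(s,a)+P\Psi_{h+1}(s,a)-\Psi_h(s).\tag{9}
$$

*Proof.* By Lemma 4 and $d_h\le V_{\max}$, the exponent lies in $[0,\frac23]$, and $e^{2/3}<2$. The bound on $\Psi_{H+1}$ follows from $e^y\le1+\frac32y$ on $[0,\frac16]$.

For (9), we may assume $N=N^k(s,a)\ge1$. Put
$$
x(s')=\frac{d_{h+1}(s')-d_h(s)}{2V_{\max}},\qquad z=d_h(s)+2V_{\max}P(e^x-1)+\frac{8V_{\max}S\ell_2(k)}N.
$$
By (7), $\hat P^kd_{h+1}\le z$. Since $x\le e^x-1$, we also have $Pd_{h+1}\le z$, and hence $Q_h^*+z\ge r+PV_{h+1}^k\ge0$. Now (8) and (6) give
$$
V_h^k(s)\le Q_h^*+z+b^k+\big(|\xi_h^k|\wedge V_{\max}\big)\le Q_h^*+z+\lambda w_h+2b^k.
$$
As $V_h^k(s)-Q_h^*(s,a)=d_h(s)+\mathrm{gap}_h(s,a)$, this says
$$\mathrm{gap}_h\le\lambda w_h+\beta^k+2V_{\max}P(e^x-1).$$
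Multiply by $\Psi_h(s)/(2V_{\max})\in[1,2]$ and use $\Psi_h(s)e^{x(s')}=\Psi_{h+1}(s')$. ∎

**Lemma 6 (Regret of one episode).** For all $j\in[H]$ and all states $s$,
$$
(V_j^*-V_j^{\pi^k})(s)\le\rho+3\,\mathbb E_{\pi^k}\Big[3V_{\max}\wedge\sum_{h=j}^H\beta^k(s_h,a_h)\ \Big|\ s_j=s\Big].
$$
The expectation is over a fresh trajectory, with the data from earlier episodes held fixed.

*Proof.* The claim is trivial if $\rho>V_{\max}$, so assume otherwise. Write $\beta_h=\beta^k(s_h,a_h)$. Let $\tau$ be the first $h\ge j$ with $\beta_j+\dots+\beta_h>3V_{\max}$, or $H+1$ if there is none. Substituting (9) into (1) and telescoping gives
$$
(V_j^*-V_j^{\pi^k})(s)\le2\lambda W^*+\mathbb E\Big[2\sum_{h=j}^{\tau-1}\beta_h+\Psi_\tau(s_\tau)-\Psi_j(s)+V_{\max}\mathbf 1\{\tau\le H\}\Big].
$$
We have $2\lambda W^*\le\rho/2$. The difference of potentials is at most $\rho/2$ if $\tau=H+1$, and at most $2V_{\max}$ otherwise. The right side is therefore at most
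$$\rho+\mathbb E\Big[2\sum_{h=j}^{\tau-1}\beta_h+3V_{\max}\mathbf 1\{\tau\le H\}\Big].$$
By the choice of $\tau$, both $\sum_{h=j}^{\tau-1}\beta_h$ and $3V_{\max}\mathbf 1\{\tau\le H\}$ are at most $3V_{\max}\wedge\sum_{h=j}^H\beta_h$. ∎

The next lemma does not assume $\mathcal E$.

**Lemma 7 (Sum of bonuses).** Fix a deterministic function $\gamma(s,a)\ge0$, and let
$$Y_k=3V_{\max}\wedge\sum_{h=1}^H(\beta^k-\gamma)_+(s_h^k,a_h^k).$$
With probability at least $1-\delta/4$,
$$
3\sum_{k=1}^K\mathbb E_kY_k\le4\Sigma_\gamma+68\,\Gamma_K,\qquad
\Sigma_\gamma=\sum_{s,a}\sum_{n=2}^{N^{K+1}(s,a)}\Big(\min\Big\{\frac{4c_{1,K}}n,\frac{2\sqrt2\,c_{2,K}}{\sqrt n}\Big\}-\gamma(s,a)\Big)_+.
$$

*Proof.* By convexity, $e^{-y/6}\le1-y/8$ on $[0,3]$. Hence Ville's inequality applies to $(\mathbb E_kY_k/8-Y_k/6)/V_{\max}$. With probability at least $1-\delta/4$,
$$
3\sum_{k\le K}\mathbb E_kY_k\le4\sum_{k\le K}Y_k+24V_{\max}\log\frac4\delta.\tag{10}
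$$

A given pair satisfies $N^{k+1}(s,a)>2N^k(s,a)$ for at most $\log_2(2KH)$ episodes $k\le K$. In an episode where this happens for some pair, use $Y_k\le3V_{\max}$. In any other episode, a visit that is the $n$-th overall to $(s,a)$ has $n\ge2$ and $N^k(s,a)\ge n/2$. Since $\sum_{n=2}^{KH}1/n\le\log KH$, we obtain
$$
\sum_{k\le K}Y_k\le\Sigma_\gamma+16V_{\max}S^2A\,\ell_2(K)\log KH+3V_{\max}SA\log_2(2KH).
$$
The last term is at most $\Gamma_K$, because $\ell_2(K)\ge\log128>3/\log2$. Substitute into (10), and use $24\log(4/\delta)\le64\,\ell_2(K)\log2$. ∎

### C.3 Proof of Theorem 2

Take $\gamma=0$, and intersect $\mathcal E$ with the event of Lemma 7. The intersection has probability at least $1-\delta$.

Each episode $k\le\kappa$ costs at most $V_{\max}$. For $k>\kappa$, Lemma 6 gives $\Delta_k\le\rho_k+3\mathbb E_kY_k$. The visit counts sum to $KH$, so $\sum_{n\le N}n^{-1/2}\le2\sqrt N$ and the Cauchy–Schwarz inequality give
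$$\Sigma_0\le\big(4c_{1,K}SA\log KH\big)\wedge\big(4\sqrt2\,c_{2,K}\sqrt{HSAK}\big).$$
Summing over $k$ and applying Lemma 7 proves the theorem. ∎

### C.4 Proof of Theorem 3

Take $\gamma=g/12$, and again intersect $\mathcal E$ with the event of Lemma 7. Fix $k>\kappa$. By (1) with $\tau=B$, and by (3),
$$\Delta_k=\mathbb E_k\big[(V_B^*-V_B^{\pi^k})(s_B)\big]\ge v\,\mathbb P_k(B\le H).$$
In particular, $\rho_k\mathbb P_k(B\le H)\le\Delta_k/2$ whenever $k>\kappa_{\mathrm{gap}}$.

On $\{B\le H\}$, apply Lemma 6 at $(B,s_B)$. The Markov property, the bound $\beta^k\le(\beta^k-\gamma)_++g/12$, and (3) give
$$
\begin{aligned}
\Delta_k&\le\rho_k\mathbb P_k(B\le H)+3\mathbb E_kY_k+\tfrac14\mathbb E_k\sum_{h=B}^Hg(s_h,a_h)\\
&\le\rho_k\mathbf 1\{k\le\kappa_{\mathrm{gap}}\}+\tfrac12\Delta_k+3\mathbb E_kY_k+\tfrac14\Delta_k.
\end{aligned}
$$
Thus $\Delta_k\le4\rho_k\mathbf 1\{k\le\kappa_{\mathrm{gap}}\}+12\mathbb E_kY_k$. By Lemma 7,
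$$
\mathrm{Reg}(K)\le V_{\max}(\kappa\wedge K)+4\sum_{k=\kappa+1}^{\kappa_{\mathrm{gap}}\wedge K}\rho_k+16\Sigma_\gamma+272\,\Gamma_K.
$$

It remains to bound $\Sigma_\gamma$. For $y,\gamma>0$, comparison with integrals gives
$$
\sum_{n\ge2}\Big(\frac y{\sqrt n}-\gamma\Big)_+\le\frac{y^2}\gamma,\qquad
\sum_{n\ge2}\Big(\frac yn-\gamma\Big)_+\le y\log_+\frac{2y}{3\gamma}.
$$
For the second bound, the sum vanishes if $y\le2\gamma$. Otherwise it is at most $\int_1^{y/\gamma}(y/t-\gamma)\,dt\le y(\log(y/\gamma)-\frac12)$, and $\frac12>\log\frac32$.

Use $y=2\sqrt2\,c_{2,K}$ in the first bound and $y=4c_{1,K}$ in the second. With $\gamma=g/12$, this shows that $16\Sigma_\gamma$ is at most the sum over $(s,a)$ in Theorem 3. ∎

## Appendix D. Concentration Inequalities

Both lemmas apply Ville's inequality on the ranges $m\le n<2m$ for $m=1,2,4,\dots$. The union bound over these ranges uses
$$
\sum_me^{-L(m)}=\delta_0\sum_{j\ge0}\frac1{(2+j\log2)^2}\le\delta_0\Big(\frac14+\frac1{2\log2}\Big)\le\delta_0.\tag{11}
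$$

**Lemma 8.** Let $X_1,X_2,\dots$ be adapted and conditionally $(\sigma,\alpha)$-sub-exponential. With probability at least $1-\delta_0$, for all $n$,
$$\frac1n\sum_{i\le n}X_i\le2\sigma\sqrt{\frac{L(n)}n}\ \vee\ \frac{2\alpha L(n)}n.$$

*Proof.* If $\sigma=0$, the variables vanish. Otherwise, for each $m$, let $1/\lambda=\alpha\vee\sigma\sqrt{m/L(m)}$. Apply Ville's inequality to $\lambda X_i-\lambda^2\sigma^2/2$. Outside probability $e^{-L(m)}$, for $m\le n<2m$,
$$\sum_{i\le n}X_i\le\lambda\sigma^2m+\frac{L(m)}\lambda\le\frac{2L(m)}\lambda=2\sigma\sqrt{mL(m)}\vee2\alpha L(m).$$
Conclude by monotonicity of $L$ and (11). ∎

**Lemma 9.** Let $X_1,X_2,\dots\in\{0,1\}$ be adapted with conditional mean $p$, and let $\hat p_n$ be the average of the first $n$. With probability at least $1-2\delta_0/S$,
$$\hat p_nx-p(e^x-1)\le\frac{4L(n)}n\qquad\text{for all }n\ge1\text{ and }x\in\mathbb R.$$

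*Proof.* The case $p=0$ is trivial. Otherwise, for $q\ge0$, let
$$\varphi(q)=\sup_x\{qx-p(e^x-1)\}=q\log\frac qp-q+p.$$
This function is continuous and strictly convex, with minimum $\varphi(p)=0$. For $q>0$, the supremum is attained at $x=\log(q/p)$.

Fix $m$ and put $t=2L(m)/m$. The equation $\varphi(q)=t$ has at most two positive roots. For each root, take $x=\log(q/p)$. The conditional mean of $e^{xX_i}$ is $1+p(e^x-1)\le e^{p(e^x-1)}$, so Ville's inequality applies to $xX_i-p(e^x-1)$. Outside probability $e^{-mt}$, for all $n\ge m$,
$$\hat p_nx-p(e^x-1)\le t=qx-p(e^x-1).$$
That is, $(\hat p_n-q)\log(q/p)\le0$, so no root lies strictly between $p$ and $\hat p_n$. Hence $\varphi(\hat p_n)\le t\le4L(n)/n$ for $m\le n<2m$.

Finally, $L(m)\ge\log S$ gives $e^{-mt}\le e^{-L(m)}/S$, and (11) completes the proof. ∎
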